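# A short convergence proof for the inertial forward-backward penalty scheme, with applications to convex bilevel programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Boţ and Nguyen on the inertial forward-backward penalty scheme for $0\in Ax+Dx+N_M(x)$. Here $A$ is maximally monotone, $D$ is cocoercive and $M$ is the set of zeros of a cocoercive operator. We keep their solvability, maximality and Fitzpatrick function hypotheses, step sizes in $\ell^2\setminus\ell^1$ and inertial parameters bounded by some $\alpha<1/3$. We relax their bound on the products of step sizes and penalty parameters. The proof uses a convex combination of two squared distances as energy and needs no lemma on second order recursions. It gives weak ergodic convergence when the inertial parameters converge, monotonically or not, and strong convergence when $A$ is strongly monotone. For convex bilevel programs, under the corresponding hypotheses, it also gives strong convergence if the penalty parameters tend to infinity and the objective of either level is inf-compact.

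**Keywords.** monotone inclusion, penalty scheme, inertial algorithm, Fitzpatrick function, convex bilevel optimization

**AMS subject classification.** 47H05, 65K05, 90C25

## 1 Introduction and preliminaries

### 1.1 Motivation and problem formulation

Penalty schemes solve constrained variational inequalities without projecting onto the constraint set. Those considered here go back to the dynamical systems of Attouch and Czarnecki [4] and to their forward-backward discretization by Attouch, Czarnecki and Peypouquet [5]. Boţ and Csetnek [8] extended this approach to the inclusion

$$0\in Ax+Dx+N_M(x),\qquad M=\operatorname{Zer}B, \tag{1.1}$$

with $A$ maximally monotone and $D,B$ cocoercive. Boţ and Nguyen [9] then studied the inertial iteration

$$x_{n+1}=J_{\lambda_nA}\big(x_n-\lambda_nDx_n-\lambda_n\beta_nBx_n+\alpha_n(x_n-x_{n-1})\big). \tag{1.2}$$

Their main result is [9, Theorem 2.8], whose assumptions are recalled in Hypotheses 2.3 and Remark 2.4. It asserts that the $\lambda_n$-weighted averages of the iterates converge weakly to a solution of (1.1), and that the iterates converge strongly if $A$ is strongly monotone.

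Following Alvarez and Attouch [1], the proof in [9] uses an energy of the form

$$\|x_n-u\|^2-\alpha_n\|x_{n-1}-u\|^2+c_n\|x_n-x_{n-1}\|^2. \tag{1.3}$$

This leads to three complications. The sequence $(\alpha_n)$ must be monotone for the estimates to telescope. A lemma on real sequences [9, Lemma 1.4] is used in place of a lower bound on the energy. Finally, the convergence of $\|x_n-u\|$ is obtained by returning to the basic estimate and applying a lemma on second order recursions [9, Lemma 1.2]. Recent analyses of related methods also use monotone inertial parameters, a separate argument for the lower bound, and another for the distances. See [12] for Krasnoselskii-Mann iterations and [15, Lemma 2.2] for a penalty scheme with extrapolated forward steps.

We avoid all three by working with

$$E_n(u)=(1-s_n)\|x_n-u\|^2+s_n\|2x_n-x_{n-1}-u\|^2,\qquad s_n=\alpha_n+\alpha_n\alpha_{n+1}+\cdots.$$

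For $0\le\alpha_n\le\alpha<1/3$ this is a convex combination. It is therefore nonnegative, and its square root is within $\|x_n-x_{n-1}\|$ of $\|x_n-u\|$. Expanding the squares shows that it absorbs the inertial term. In Section 2 we derive a single first order inequality for $E_n(u)$ and read off both assertions of [9, Theorem 2.8], under weaker conditions on the parameters. In Section 3 the same energy handles inf-compact bilevel problems without the case distinction made in [9].

Several ingredients come from earlier work. Sums of products of inertial parameters were used as weights by Attouch and Cabot [2, 3]. Shifted points of the form $x_n+s_n(x_n-x_{n-1})$ are familiar from the heavy ball method [11], and for constant $\alpha_n$ our energy is a rewriting of the one in [1], up to a factor (see Remark 2.8). Dividing the penalty term into a part controlled by cocoercivity and a part controlled by the summability hypothesis is an idea from [5, 8]. The concluding weak convergence argument is that of Opial [13] and Passty [14], and we include it in full. Our contribution is the form of the energy and the shorter proof that it permits.

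### 1.2 Notations and preliminaries

Throughout, $\mathcal H$ is a real Hilbert space. The graph, range and set of zeros of $T:\mathcal H\rightrightarrows\mathcal H$ are written $\operatorname{Gr}T$, $\operatorname{Ran}T$ and $\operatorname{Zer}T$. For $\gamma\ge0$ we call $T$ *$\gamma$-monotone* if

$$\langle v-v',x-x'\rangle\ge\gamma\|x-x'\|^2\qquad\forall (x,v),(x',v')\in\operatorname{Gr}T.$$

Thus $\gamma=0$ is monotonicity and $\gamma>0$ is strong monotonicity. An operator $B:\mathcal H\to\mathcal H$ is *$\mu$-cocoercive*, where $\mu>0$, if $\langle Bx-Bx',x-x'\rangle\ge\mu\|Bx-Bx'\|^2$ for all $x,x'$.

We use two textbook facts about a maximally monotone operator $T$. For $\lambda>0$, the resolvent $J_{\lambda T}=(\mathrm{Id}+\lambda T)^{-1}$ is single-valued and defined on all of $\mathcal H$ [6, Corollary 23.10]. The sum of $T$ and a cocoercive operator defined on $\mathcal H$ is maximally monotone [6, Example 20.28 and Corollary 24.4]. Moreover, by the definition of maximality,

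$$\langle y,u-z\rangle\ge0\quad\forall(u,y)\in\operatorname{Gr}T\qquad\Longrightarrow\qquad z\in\operatorname{Zer}T. \tag{1.4}$$

A nonempty set $M\subseteq\mathcal H$ has *support function* $\sigma_M(p)=\sup_{u\in M}\langle u,p\rangle$. Its *normal cone* is $N_M(u)=\{p:\sigma_M(p)=\langle u,p\rangle\}$ for $u\in M$, and is empty for $u\notin M$. The *Fitzpatrick function* [10] of a monotone operator $B:\mathcal H\to\mathcal H$ is

$$\varphi_B(u,p)=\sup_{x\in\mathcal H}\{\langle Bx,u-x\rangle+\langle x,p\rangle\}.$$

For $p\in N_M(u)$, these definitions give

$$\langle Bx-p,u-x\rangle\le\varphi_B(u,p)-\sigma_M(p)\qquad\forall x\in\mathcal H. \tag{1.5}$$

Taking $x=u$ shows that the right-hand side is nonnegative.

Given a sequence $(x_n)$ and positive numbers $\lambda_n$ with $\sum_n\lambda_n=+\infty$, we put

$$z_n:=\frac1{\tau_n}\sum_{k=1}^n\lambda_kx_k,\qquad\tau_n:=\sum_{k=1}^n\lambda_k. \tag{1.6}$$

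Since $\tau_n\to+\infty$, this averaging preserves the limit of a convergent sequence.

## 2 The general monotone inclusion problem

**Problem 2.1.** *Let $A:\mathcal H\rightrightarrows\mathcal H$ be maximally monotone. Let $D,B:\mathcal H\to\mathcal H$ be cocoercive with constants $\eta>0$ and $\mu>0$, respectively, and let $M:=\operatorname{Zer}B$ be nonempty. Find a zero of*

$$T:=A+D+N_M.$$

**Algorithm 2.2.** *Choose positive sequences $(\lambda_n)_{n\ge1}$, $(\beta_n)_{n\ge1}$, a sequence $(\alpha_n)_{n\ge1}$ and a number $\alpha$ such that*

- (P$_1$) $(\lambda_n)\in\ell^2\setminus\ell^1$;
- (P$_2$) $0\le\alpha_n\le\alpha<1/3$ *for all* $n\ge1$;
- (P$_3$) $\limsup_{n\to\infty}\lambda_n\beta_n<2\mu(1-3\alpha)$.

*Starting from any $x_0,x_1\in\mathcal H$, compute $x_{n+1}$ by (1.2) for $n\ge1$.*

**Hypotheses 2.3.** *As in [8, 9], we assume:*

- (H$_1$) *$A+N_M$ is maximally monotone and $\operatorname{Zer}T\neq\varnothing$;*
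- (H$_2$) *$\sum_{n\ge1}\omega_n(p)<+\infty$ for every $p\in\operatorname{Ran}N_M$, where*

$$\omega_n(p):=\lambda_n\beta_n\left[\sup_{u\in M}\varphi_B\Big(u,\frac p{\beta_n}\Big)-\sigma_M\Big(\frac p{\beta_n}\Big)\right].$$

By Subsection 1.2, $T$ is then maximally monotone and $\omega_n(p)\ge0$.

**Remark 2.4.** Besides Hypotheses 2.3, (P$_1$) and (P$_2$), Theorem 2.8 of [9] assumes that $(\alpha_n)$ is nondecreasing and that some $\varepsilon_1,\varepsilon_2>0$ and $\varepsilon_3\in(0,1)$ satisfy

$$\varepsilon_2<1-4\varepsilon_1-\alpha-\frac{\alpha^2}{4\varepsilon_1},\qquad\sup_{n\ge1}\lambda_n\beta_n<\mu\varepsilon_2(1-\varepsilon_3). \tag{2.1}$$

Since $4\varepsilon_1+\alpha^2/(4\varepsilon_1)\ge2\alpha$, this forces $\sup_n\lambda_n\beta_n<\mu(1-3\alpha)$. Hence, in the setting of [9], condition (P$_3$) holds and $(\alpha_n)$ converges. For $\alpha=0$, condition (P$_3$) is exactly the one imposed in the noninertial result [8, Theorem 15].

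From now on $(x_n)$ is generated by Algorithm 2.2. For $n\ge1$ and $u\in\mathcal H$ define

$$d_n:=x_n-x_{n-1},\qquad s_n:=\sum_{k\ge n}\alpha_n\cdots\alpha_k,\qquad t_n:=1+s_{n+1},$$

$$E_n(u):=(1-s_n)\|x_n-u\|^2+s_n\|x_n+d_n-u\|^2.$$

By the definition of $s_n$ and comparison with a geometric series,

$$s_n=\alpha_nt_n,\qquad 0\le s_n\le\frac{\alpha}{1-\alpha}<\frac12,\qquad1\le t_n\le\frac1{1-\alpha}. \tag{2.2}$$

In particular $E_n(u)\ge0$. The first lemma takes care of the inertial term and does not involve the operators.

**Lemma 2.5.** *For all $u\in\mathcal H$ and $n\ge1$,*

$$\frac{E_{n+1}(u)-E_n(u)}{t_n}\le2\langle d_{n+1}-\alpha_nd_n,x_{n+1}-u\rangle-(1-3\alpha)\|d_{n+1}\|^2.$$

*Proof.* Put $a:=x_{n+1}-u$. Then $x_n-u=a-d_{n+1}$ and $x_n+d_n-u=a-(d_{n+1}-d_n)$, so that

$$\begin{aligned}
E_{n+1}(u)&=\|a\|^2+2s_{n+1}\langle d_{n+1},a\rangle+s_{n+1}\|d_{n+1}\|^2,\\
E_n(u)&=\|a\|^2-2\langle d_{n+1}-s_nd_n,a\rangle+(1-s_n)\|d_{n+1}\|^2+s_n\|d_{n+1}-d_n\|^2.
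\end{aligned}$$

Subtracting, and using $1+s_{n+1}=t_n$ and $s_n=\alpha_nt_n$, we get

$$E_{n+1}(u)-E_n(u)\le2t_n\langle d_{n+1}-\alpha_nd_n,a\rangle-(1-s_n-s_{n+1})\|d_{n+1}\|^2.$$

Finally, $1-s_n-s_{n+1}\ge\frac{1-3\alpha}{1-\alpha}\ge(1-3\alpha)t_n$ by (2.2). $\square$

The second lemma brings in the operators.

**Lemma 2.6.** *Assume (H$_2$) and let $A$ be $\gamma$-monotone with $\gamma\ge0$. There are $\varepsilon>0$ and $n_0\ge1$ such that, for every $(u,y)\in\operatorname{Gr}T$, some nonnegative summable sequence $(e_n)$ satisfies*

$$E_{n+1}(u)-E_n(u)+\varepsilon\|d_{n+1}\|^2+2\gamma\lambda_n\|x_{n+1}-u\|^2\le2t_n\lambda_n\langle y,u-x_n\rangle+e_n\qquad\forall n\ge n_0. \tag{2.3}$$

*Proof.* By (P$_3$) and $\lambda_n\to0$, we can fix $\varepsilon\in(0,1)$ and $n_0$ such that

$$\frac{\lambda_n}{2\eta}+\frac{\lambda_n\beta_n}{2\mu(1-\varepsilon)}+2\varepsilon\le1-3\alpha\qquad\forall n\ge n_0. \tag{2.4}$$

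Let $n\ge n_0$, and choose $p\in N_M(u)$, independently of $n$, with $y-p-Du\in Au$. The iteration (1.2) means that

$$-\frac{d_{n+1}-\alpha_nd_n}{\lambda_n}-Dx_n-\beta_nBx_n\in Ax_{n+1}. \tag{2.5}$$

The $\gamma$-monotonicity of $A$ therefore gives

$$\begin{aligned}
&2\langle d_{n+1}-\alpha_nd_n,x_{n+1}-u\rangle+2\gamma\lambda_n\|x_{n+1}-u\|^2\\
&\qquad\le2\lambda_n\big\langle(Dx_n-Du)+\beta_nBx_n+(y-p),\,u-x_{n+1}\big\rangle.
\end{aligned}\tag{2.6}$$

For $w\in\mathcal H$ and $c>0$, Young's inequality yields

$$\langle w,u-x_{n+1}\rangle\le\langle w,u-x_n\rangle+c\|w\|^2+\frac1{4c}\|d_{n+1}\|^2.$$

Apply this to $w=Dx_n-Du$, $Bx_n$ and $y-p$, with $c=\eta$, $\mu(1-\varepsilon)$ and $\lambda_n/(2\varepsilon)$, respectively. By cocoercivity and $Bu=0$,

$$\begin{aligned}
\langle Dx_n-Du,u-x_{n+1}\rangle&\le\frac1{4\eta}\|d_{n+1}\|^2,\\
\langle Bx_n,u-x_{n+1}\rangle&\le\varepsilon\langle Bx_n,u-x_n\rangle+\frac1{4\mu(1-\varepsilon)}\|d_{n+1}\|^2,\\
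\langle y-p,u-x_{n+1}\rangle&\le\langle y-p,u-x_n\rangle+\frac{\lambda_n}{2\varepsilon}\|y-p\|^2+\frac{\varepsilon}{2\lambda_n}\|d_{n+1}\|^2.
\end{aligned}$$

In view of (2.4), the right-hand side of (2.6) is thus at most

$$(1-3\alpha-\varepsilon)\|d_{n+1}\|^2+2\lambda_n\langle y,u-x_n\rangle+\frac{\lambda_n^2}{\varepsilon}\|y-p\|^2+2\varepsilon\lambda_n\beta_n\Big\langle Bx_n-\frac p{\varepsilon\beta_n},u-x_n\Big\rangle.$$

As $N_M(u)$ is a cone, (1.5) bounds the last term by $2\varepsilon\,\omega_n(p/\varepsilon)$. Combining with Lemma 2.5 and multiplying by $t_n\ge1$ gives (2.3) with

$$e_n:=t_n\Big(\frac{\lambda_n^2}{\varepsilon}\|y-p\|^2+2\varepsilon\,\omega_n(p/\varepsilon)\Big).$$

This sequence is summable by (2.2), (P$_1$) and (H$_2$). $\square$

By Remark 2.4, statements (ii) and (iii) of the next theorem contain [9, Theorem 2.8].

**Theorem 2.7.** *Assume Hypotheses 2.3. Let $(x_n)$ be generated by Algorithm 2.2 and let $(z_n)$ be given by (1.6). Then:*

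(i) *$\sum_n\|x_{n+1}-x_n\|^2<+\infty$, and $\|x_n-u\|$ converges for every $u\in\operatorname{Zer}T$;*

(ii) *if $(\alpha_n)$ converges, in particular if it is nondecreasing, then $(z_n)$ converges weakly to a zero of $T$;*

(iii) *if $A$ is strongly monotone, then $(x_n)$ converges strongly to the unique zero of $T$.*

*Proof.* (i) Let $u\in\operatorname{Zer}T$ and take $y=0$ in (2.3). At each step $n\ge n_0$, the nonnegative sequence $E_n(u)+\sum_{k\ge n}e_k$ decreases by at least $\varepsilon\|d_{n+1}\|^2+2\gamma\lambda_n\|x_{n+1}-u\|^2$. Hence $E_n(u)$ converges, and

$$\sum_n\|d_n\|^2<+\infty,\qquad\sum_n\gamma\lambda_n\|x_{n+1}-u\|^2<+\infty. \tag{2.7}$$

The number $\sqrt{E_n(u)}$ lies between $\|x_n-u\|$ and $\|x_n+d_n-u\|$, which differ by at most $\|d_n\|\to0$. So $\|x_n-u\|$ converges. In particular, $(x_n)$ and $(z_n)$ are bounded.

(ii) If $\alpha_n\to\bar\alpha$, then $t_n\to t:=1/(1-\bar\alpha)$, by dominated convergence in the series defining $s_{n+1}$. Fix $(u,y)\in\operatorname{Gr}T$ and consider the bounded sequence $b_n:=\langle y,u-x_n\rangle$. Summing (2.3) and using $E_{N+1}(u)\ge0$ shows that $\sum_{n=1}^Nt_n\lambda_nb_n$ is bounded below in $N$. Now

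$$t\langle y,u-z_N\rangle=\frac1{\tau_N}\sum_{n=1}^Nt_n\lambda_nb_n+\frac1{\tau_N}\sum_{n=1}^N\lambda_n(t-t_n)b_n.$$

The first term on the right has nonnegative lower limit. The second tends to $0$, because $(t-t_n)b_n\to0$. Every weak sequential cluster point $z$ of $(z_n)$ therefore satisfies $\langle y,u-z\rangle\ge0$, and so belongs to $\operatorname{Zer}T$ by (1.4).

Let $z,z'$ be two such cluster points. By (i),

$$2\langle x_n,z-z'\rangle=\|x_n-z'\|^2-\|x_n-z\|^2+\|z\|^2-\|z'\|^2$$

converges, hence so does $\langle z_n,z-z'\rangle$. The limit of the latter equals both $\langle z,z-z'\rangle$ and $\langle z',z-z'\rangle$, so $z=z'$. The bounded sequence $(z_n)$ thus has exactly one weak sequential cluster point and converges weakly to it.

(iii) Let $u\in\operatorname{Zer}T$ and take $\gamma>0$ in (2.7). Since $\sum_n\lambda_n=+\infty$, the limit of $\|x_n-u\|$ must be $0$. This holds for every zero $u$, which also proves uniqueness. $\square$

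**Remark 2.8.** The energy can also be written as

$$E_n(u)=\|x_n+s_nd_n-u\|^2+s_n(1-s_n)\|d_n\|^2.$$

The point $x_n+s_nd_n$ is where the iterates would come to rest if only inertia acted from step $n$ onwards, that is, if $d_{k+1}=\alpha_kd_k$ for all $k\ge n$. This explains the choice of $s_n$. When $\alpha_n\equiv\alpha$, the parallelogram law shows that $(1-\alpha)E_n(u)$ equals (1.3) with $c_n=2\alpha$, which is the energy of [1].

## 3 Applications to convex bilevel programming

We now specialize to subdifferentials.

**Problem 3.1.** *Let $f:\mathcal H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. Let $g,h:\mathcal H\to\mathbb R$ be convex and differentiable, with gradients that are Lipschitz continuous with constants $L_g,L_h>0$. Assume $M:=\arg\min h\ne\varnothing$ and $\min h=0$. Minimize $F:=f+g$ over $M$.*

**Hypotheses 3.2.** *The operator $\partial f+N_M$ is maximally monotone, the solution set $\mathcal S$ of Problem 3.1 is nonempty, and the Fenchel conjugate $h^*$ satisfies*

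$$\sum_{n\ge1}\lambda_n\beta_n\left[h^*\Big(\frac p{\beta_n}\Big)-\sigma_M\Big(\frac p{\beta_n}\Big)\right]<+\infty\qquad\forall p\in\operatorname{Ran}N_M.$$

Take $A=\partial f$, $D=\nabla g$ and $B=\nabla h$. The operator $\partial f$ is maximally monotone [6]. By the Baillon-Haddad theorem [6, Corollary 18.16], $D$ and $B$ are cocoercive with $\eta=1/L_g$ and $\mu=1/L_h$. The iteration becomes

$$x_{n+1}=\operatorname{prox}_{\lambda_nf}\big(x_n-\lambda_n\nabla g(x_n)-\lambda_n\beta_n\nabla h(x_n)+\alpha_n(x_n-x_{n-1})\big). \tag{3.1}$$

Hypotheses 3.2 imply Hypotheses 2.3. Indeed, the maximally monotone operator $T$ is contained in the monotone operator $\partial(F+\delta_M)$, where $\delta_M$ is the indicator function of $M$. The two therefore coincide, and $\operatorname{Zer}T=\mathcal S$. Moreover, for $u\in M$ convexity gives $\langle\nabla h(x),u-x\rangle\le-h(x)$. Hence $\varphi_{\nabla h}(u,\cdot)\le h^*$, and (H$_2$) follows.

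As in [9], a function is called *inf-compact* if every bounded subset of each of its sublevel sets is relatively compact.

**Theorem 3.3.** *Assume Hypotheses 3.2 and (P$_1$)–(P$_3$) with $\mu=1/L_h$. Let $(x_n)$ satisfy (3.1) and let $(z_n)$ be given by (1.6). Then:*

(i) *if $(\alpha_n)$ converges, then $(z_n)$ converges weakly to a point of $\mathcal S$;*

(ii) *if $f$ is strongly convex, then $(x_n)$ converges strongly to the unique point of $\mathcal S$;*

(iii) *if $\beta_n\to+\infty$ and $F$ or $h$ is inf-compact, then $(x_n)$ converges strongly to a point of $\mathcal S$.*

*Proof.* Statements (i) and (ii) are instances of Theorem 2.7, since a strongly convex function has a strongly monotone subdifferential.

For (iii), fix $u\in\mathcal S$ and put $r_n:=F(x_{n+1})+\beta_nh(x_{n+1})-F(u)$. The gradient of $\psi_n:=g+\beta_nh$ is Lipschitz continuous with constant $L_n:=L_g+\beta_nL_h$. Convexity and the descent lemma give

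$$\psi_n(x_{n+1})-\psi_n(u)\le\langle\nabla\psi_n(x_n),x_{n+1}-u\rangle+\frac{L_n}2\|d_{n+1}\|^2.$$

As usual for proximal gradient steps (cf. [7]), we add the subgradient inequality for $f$ provided by (2.5). Together with Lemma 2.5, this yields

$$\begin{aligned}
2t_n\lambda_nr_n&\le-2t_n\langle d_{n+1}-\alpha_nd_n,x_{n+1}-u\rangle+t_n\lambda_nL_n\|d_{n+1}\|^2\\
&\le E_n(u)-E_{n+1}(u)+t_n\lambda_nL_n\|d_{n+1}\|^2.
\end{aligned}$$

The sequence $(t_n\lambda_nL_n)$ is bounded, so by Theorem 2.7(i) the partial sums of $\sum_nt_n\lambda_nr_n$ are bounded above. Since $\sum_nt_n\lambda_n=+\infty$, there is a subsequence with $\limsup_kr_{n_k}\le0$.

Put $w_k:=x_{n_k+1}$, which is a bounded sequence. As $h\ge0$, we have $\limsup_kF(w_k)\le F(u)$. The function $F$ has a subgradient at $u\in\operatorname{Zer}T$, so it is bounded below on bounded sets. Consequently $(\beta_{n_k}h(w_k))$ is bounded and $h(w_k)\to0$.

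Under either inf-compactness assumption, $(w_k)$ therefore has a strong cluster point $\widehat x$. By lower semicontinuity, $h(\widehat x)=0$ and $F(\widehat x)\le F(u)$, that is, $\widehat x\in\mathcal S$. By Theorem 2.7(i), $\|x_n-\widehat x\|$ converges. It tends to $0$ along a subsequence, so $x_n\to\widehat x$. $\square$

**Remark 3.4.** Statements (i) and (ii) contain [9, Theorem 3.6]. Statement (iii) corresponds to [9, Theorem 3.10]. That theorem assumes $\liminf_n\lambda_n\beta_n>0$, which implies $\beta_n\to+\infty$. When only $F$ is inf-compact, it concludes weak convergence and $\operatorname{dist}(x_n,\mathcal S)\to0$. Its statement lists the bound $\sup_n\lambda_n\beta_n\le\mu$, while its proof relies on [9, Proposition 3.5], which assumes (2.1). Theorem 3.3(iii) recovers and strengthens it under (2.1), and more generally under (P$_3$). We make no claim for parameters that violate (P$_3$).
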